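\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem*{definition*}{Definition}

\begin{document}

\title{Multirobot Coverage of Identical Modules\\ is NEXP-Complete for Compressed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The buildings that teams of robots clean or inspect often consist of many copies of one floor along a staircase.
Salaris, Riva, and Amigoni modeled their coverage as a min-max multi-Traveling Salesperson Problem on a linear modular environment.
They left open the variant with \emph{compressed} input, in which the module is given once and the numbers of modules and of robots are written in binary.
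We determine its complexity.
With travel times also in binary, deciding whether a deadline can be met is NEXP-complete, even when the module, which is part of the input, is a star.
Unconditionally, then, the problem has neither a polynomial-time algorithm nor polynomial-size certificates that can be checked efficiently.
Hardness persists for integer solutions, which give each robot a block of adjacent modules.
Deciding whether such a solution meets a deadline is PP-hard for identical one-room modules, and PSPACE-complete when a given pattern of one-room modules of three sizes is repeated.
In contrast, for identical modules the approximation guarantee of Salaris et al.\ survives compression up to a factor $1+\varepsilon$.
The main idea is that the time budgets of successive robots grow almost geometrically, and that the remainders of such a progression can be made to follow the truth table of any circuit.
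The same idea shows that computing the survivor in the Josephus problem, with both arguments in binary, is \#P-hard under Turing reductions.
\end{abstract}

\section{Introduction}

Cleaning, inspection, and patrolling require a team of robots to visit every location of an environment as quickly as possible.
A standard model is the min-max \emph{multi-Traveling Salesperson Problem} (mTSP): $m$ robots leave a depot, jointly visit all the vertices of a graph, and return, and the duration of the longest tour (the \emph{makespan}) is minimized.
The problem is NP-hard, so it is natural to look for structure in real environments that makes it easier.

Salaris, Riva, and Amigoni~\cite{SRA} proposed to exploit the division of buildings into parts.
In their \emph{linear modular environments}, $n$ modules, such as floors, are attached in sequence to one linking structure, such as a staircase.
They proved that \emph{integer solutions}, which give each robot a block of adjacent modules, are near-optimal when the linking structure is long.
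Given the optimal tour time of each module, they find a best integer solution in time $\mathcal O(n^2\log n\log m)$.
In their conclusions they observe that this is only pseudo-polynomial when the modules are identical, because the input then consists of one module and a few numbers, and they propose this variant for further study.

In this paper, we settle the complexity of that variant.
It is the most regular case of the model: the modules are identical, the links are identical, the robots are identical, and the layout is a line.
One might expect a closed formula, or at least an optimal plan with a short description that is easy to check.
We show instead that the problem is NEXP-complete, which is as hard as the mTSP on arbitrary exponentially large graphs described by circuits.

The hardness comes from a feedback between the robots.
Take them in order from the far end of the environment.
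Each robot starts where the previous one stopped, so it travels less, has more time left, and covers more modules.
The time budgets therefore grow almost geometrically.
What a robot can do beyond covering whole modules depends on the remainder of its budget modulo the time needed for one module.
We show that these exponentially many remainders can be \emph{programmed} by choosing only the first term and the ratio of the progression.

Our contributions are the following. In all of them, numbers are written in binary.
\begin{itemize}
\item We give a method for programming the time budgets of identical robots (Section~\ref{sec:budgets}).
\item We prove that optimal coverage of identical modules is NEXP-complete, even when the module given in the input is a star (Section~\ref{sec:optimal}).
\item We prove that coverage by integer solutions is PP-hard for identical one-room modules, and PSPACE-complete for a repeated pattern of modules given in the input (Sections~\ref{sec:oneroom} and~\ref{sec:patterns}).
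\item As a by-product, we prove that computing the Josephus survivor is \#P-hard under Turing reductions (Section~\ref{sec:josephus}).
\item For identical modules, we attain the approximation factor of~\cite{SRA}, times $1+\varepsilon$, in time polynomial in the compressed size and $1/\varepsilon$ (Section~\ref{sec:approx}).
\end{itemize}

\section{Related Work}

We know of no earlier result on the compressed variant posed in~\cite{SRA}.
For explicitly given graphs, tour splitting approximates the min-max mTSP within $\frac52-\frac1m$~\cite{FHK}, and trees admit a polynomial-time approximation scheme~\cite{BP}.
These algorithms read the whole graph, so they take exponential time on compressed inputs.

Problems in which identical objects are counted in binary are called \emph{high-multiplicity} problems~\cite{BCGK}.
Classical examples keep short certificates.
This holds for the many-visits TSP~\cite{CP} and for bin packing~\cite{ES}, which is even polynomial for a fixed number of item sizes~\cite{GR}.
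In contrast, many NP-complete problems become NEXP-complete when the instance is described by a circuit~\cite{PY}.
Repetition alone can have this effect in two-dimensional tilings and in quantum spin chains~\cite{GI}, whereas classical one-dimensional periodic problems with local constraints are typically in PSPACE~\cite{Orlin}.
Our problem is one-dimensional but not local, since any two robots can share a module near the depot.

For one-room modules, coverage reduces to iterating the map $y\mapsto\lfloor(1+1/k)y\rfloor$.
Baier et al.~\cite{Baier} prove that reachability for linear maps with rounding is PSPACE-hard, using maps of unbounded dimension. Our map has dimension one.
Closely related iterations govern the Josephus problem~\cite{GKP,OW,HH}.
For $n$ people and step $k$, they give the survivor in $\mathcal O(k\log n)$ arithmetic operations, while the defining recurrence takes $\mathcal O(n)$.
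We know of no earlier hardness result for computing the survivor.

Our reductions adapt several known devices.
Encoding truth assignments by residues modulo small primes goes back to Stockmeyer and Meyer~\cite{SM}.
Encoding them as sums of Chinese-remainder coefficients follows Manders and Adleman~\cite{MA}.
Lemma~\ref{lem:poly} uses modulus-amplifying polynomials, as in~\cite{Toda,BT}.
Lemma~\ref{lem:partition} is a succinct version of the reduction to 4-Partition in~\cite{GJ}.
Lemma~\ref{lem:token} is in the spirit of evaluating formulas by planar routing~\cite{ABCDR}.
The new step is to realize these encodings in the time budgets of identical robots.

\section{Problem formulation}
\label{sec:problem}

We use the model of~\cite{SRA}.
A \emph{module} is a connected graph with travel times on its edges and a distinguished vertex, the \emph{doorway}.
A \emph{linear modular environment} is a sequence of $n$ disjoint modules in which consecutive doorways are joined by an edge, called a \emph{link}.
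Here, every link takes the same time $d>0$.
The depot is the doorway of module~$1$.
A solution consists of $m$ closed walks from the depot that together visit every vertex. The walks may overlap.

In an \emph{integer solution}, each robot entirely covers a block of adjacent modules, possibly empty, and visits other modules only at their doorways.
The \emph{tour time} of a module is the least time in which one robot can cover it and return to its doorway.
The \emph{shape index} $\delta$ of~\cite{SRA} is the largest tour time divided by $(n-1)d$.
All times are rational, and all numbers are written in binary.

\begin{problem}[compressed modular mTSP]\label{prb:opt}
Given one module, the numbers $d,n,m$, and a deadline $T$, decide whether $m$ robots can cover the linear modular environment made of $n$ copies of the module with makespan at most $T$.
\end{problem}

\begin{problem}[compressed integer coverage]\label{prb:int}
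Given a list of $q$ modules (the \emph{pattern}) and the numbers $d,n,m,T$, repeat the pattern cyclically until there are $n$ modules. Decide whether this environment has an integer solution with $m$ robots and makespan at most $T$.
\end{problem}

All our hard instances have the following form.

\begin{definition*}[standard instance]
Let $0<Y<Z$ be integers. An instance is \emph{standard with labels $[Y,Z)$} if $d=\frac12$, $n=Z-Y$, and $T=Z-1$.
Its modules are labeled $Y,Y+1,\dots,Z-1$, from the farthest one to the one at the depot.
\end{definition*}

The round trip to the doorway with label $y$ takes time $Z-1-y$ and passes all the doorways with higher labels. This gives the following.

\begin{property}\label{prp:label}
In a standard instance, a robot whose farthest module has label $y$ has exactly $y$ time units to spend inside modules. We call this its \emph{budget}.
\end{property}

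We write $[\mathcal P]$ for $1$ if the statement $\mathcal P$ holds and for $0$ otherwise, $\|x\|$ for the distance from $x$ to the nearest integer, and $\Delta Q(X)=Q(X+1)-Q(X)$.
Circuits consist of NAND gates and have at least one input. Their inputs and outputs are read as binary integers.
Unless stated otherwise, hardness refers to polynomial-time many-one reductions.

\section{Programming the Time Budgets}
\label{sec:budgets}

We first describe a class of sequences that can be imposed on the remainders of the budgets. We then show that this class can run through the truth table of a circuit.

\subsection{Residue Expressions}

\begin{definition*}[residue expression]
A \emph{residue expression} $\varphi(i)$ is a sum of terms of the form
\[
R(i)\prod_{j=1}^{c}\,[\,i\equiv \rho_j \ (\mathrm{mod}\ p_j)\,],\qquad 0\le c\le 3,
\]
where $R$ is a rational polynomial given by its list of coefficients, each $p_j$ is a prime written in unary, and $0\le\rho_j<p_j$.
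\end{definition*}

Given $\varphi$ and $m$, we can compute in polynomial time a positive integer that bounds $|\varphi|$ on $\{0,\dots,m\}$.
We can also compute $\sum_{0\le i<m}\varphi(i)$ exactly, since each term contributes the sum of a polynomial over an arithmetic progression.

In the next theorem, think of $k$ as the tour time of a module, of $s_i$ as the label at which robot $i$ should start, and of $b_i$ as the number of modules it should cover.
The theorem prescribes the remainder of each budget, even if the robot starts up to $m$ modules away from its intended position.

\begin{theorem}\label{thm:budget}
Given a residue expression $\varphi$, an integer $m\ge1$, and a rational $\eta>0$, one can compute in polynomial time positive integers $k\ge2$, $s_0$, and $s_m$ with the following property.
There are integers $s_1,\dots,s_{m-1}$ such that, for all $0\le i<m$, the difference $b_i=s_{i+1}-s_i$ is at least $k$ and
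\begin{equation}\label{eq:budget}
\Bigl|\frac yk-b_i-\varphi(i)\Bigr|\le\eta\qquad\text{for every real $y$ with }|y-s_i|\le m .
\end{equation}
\end{theorem}

The proof needs one preliminary result: modulo $1$, residue expressions are close to polynomials.

\begin{lemma}\label{lem:poly}
Given a residue expression $\varphi$, an integer $N\ge1$, and a rational $\eta>0$, one can compute in polynomial time the coefficients of a rational polynomial $Q$ such that $\|Q(i)-\varphi(i)\|\le\eta$ for $i=0,\dots,N$.
\end{lemma}

\begin{proof}
First let $\varphi(i)=\chi(i)R(i)$, where $\chi(i)=[\,i\equiv\rho\ (\mathrm{mod}\ p)\,]$ and $R$ has degree at most $D$.
Take the least $e\ge1$ with $p^e\ge(D+1)N^D/\eta$.
Round the coefficients of $p^eR$ to obtain $\tilde R\in\mathbb Z[X]$. Then $|\tilde R(i)/p^e-R(i)|\le\eta$ for $0\le i\le N$. Let
\[
E(X)=\bigl(1-(X-\rho)^{(p-1)e}\bigr)^e .
\]
If $\chi(i)=1$, then $p^e$ divides $(i-\rho)^{(p-1)e}$, so $E(i)\equiv1\pmod{p^e}$.
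If $\chi(i)=0$, then $p$ divides $1-(i-\rho)^{(p-1)e}$ by Fermat's little theorem, so $E(i)\equiv0\pmod{p^e}$.
Hence $Q=E\tilde R/p^e$ satisfies $Q(i)\equiv\chi(i)\tilde R(i)/p^e\pmod 1$, as required.
The degree of $Q$ is at most $(p-1)e^2+D$, and its coefficients have polynomially many bits.

For a general term, apply this step once per bracket.
Multiplication by $0$ or $1$ does not increase $\|\cdot\|$, so the errors at most add up.
There are at most three steps, so the size stays polynomial.
Finally, add the polynomials obtained for the terms, having divided the allowed error equally among all the steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
We may assume $\eta\le1/(2m)$.
Let $\Phi$ be a positive integer bounding $|\varphi|$ on $\{0,\dots,m\}$.
Lemma~\ref{lem:poly} gives $Q$ with $\|Q(i)-\varphi(i)\|\le\eta/2$ on this range.
Write $Q(X)=\sum_{l=0}^{D}c_l\binom Xl$ with $D\ge1$.
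Adding integers to the $c_l$ does not change $Q(i)$ modulo $1$, so we may assume that $c_l\ge\Phi$ for all $l$.
On the nonnegative integers, $Q$ is then increasing, $Q\ge\Phi$, $\Delta Q\ge1$, and all higher differences are nonnegative.

Let $e_i$ be the integer nearest to $Q(i)-\varphi(i)$. Then $0\le e_i\le A$, where $A=Q(m)+\Phi+1$.
Let $k$ be the least common multiple of the denominators of the $c_l$, multiplied by $\lceil 2m(1+A)/\eta\rceil$. Define
\[
B=\sum_{j=0}^{D}k^{j+1}\Delta^jQ .
\]
Each $k\Delta^jQ$ is an integer combination of binomial coefficients, so $B$ takes integer values on the integers.
Since $\Delta^{D+1}Q=0$, we have
\begin{equation}\label{eq:key}
B/k=Q+\Delta B .
\end{equation}

Set $s_i=B(i)+\sum_{j<i}e_j$. Then $s_0>0$ and $b_i=\Delta B(i)+e_i\ge k\Delta Q(i)\ge k$.
If $|y-s_i|\le m$, then $|y-B(i)|\le m+mA\le k\eta/2$.
By~\eqref{eq:key}, $y/k$ is therefore within $\eta/2$ of $\Delta B(i)+Q(i)$, which is within $\eta/2$ of $b_i+\varphi(i)$. This proves~\eqref{eq:budget}.

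All these numbers have polynomially many bits.
It remains to compute $\sum_{j<m}e_j$, which gives $s_m$.
This integer differs by at most $m\eta/2\le\frac14$ from $\sum_{j<m}(Q(j)-\varphi(j))$, and the latter sum is computable in polynomial time.
\end{proof}

\subsection{Running through a Truth Table}

\begin{lemma}\label{lem:clock}
Given a circuit $C$ with $\nu$ inputs and $r$ outputs, one can compute in polynomial time positive integers $P,m$ and residue expressions $F_0,F,G$ as follows. The three expressions take nonnegative integer values, $G<2^r$, and:
\begin{enumerate}
\item[(a)] $F_0$ and $G$ have period $P$. Among any $P$ consecutive integers, the zeros of $F_0$ correspond bijectively to the inputs $x$, and $G=C(x)$ at the zero corresponding to $x$.
\item[(b)] $F$ has exactly $2^\nu$ zeros $0\le i_0<i_1<\dots<i_{2^\nu-1}<m$. They satisfy $G(i_x)=C(x)$ and $i_x\equiv C(x)\pmod{2^r}$.
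\end{enumerate}
\end{lemma}

\begin{proof}
Number the wires $1,\dots,W$, starting with the inputs from the most significant one.
Let $v_j(x)\in\{0,1\}$ be the value of wire $j$ on input $x$.
Let $\omega_j$ be the sum of the place values of the output bits carried by wire $j$. Thus $C(x)=\sum_j\omega_jv_j(x)$ and $\sum_j\omega_j=2^r-1$.
Let $p_1,\dots,p_W$ be the first $W$ odd primes, let $P$ be their product, and let $\chi_j(i)=[\,i\equiv1\ (\mathrm{mod}\ p_j)\,]$. Define $G=\sum_j\omega_j\chi_j$ and
\[
F_0(i)=\sum_j\bigl(1-[\,p_j\mid i\,]-\chi_j(i)\bigr)+\sum_{c=\mathrm{NAND}(a,b)}\bigl(\chi_c(i)-1+\chi_a(i)\chi_b(i)\bigr)^2 ,
\]
where the second sum is over the gates.
Then $F_0(i)=0$ exactly when, for some input $x$, we have $i\equiv v_j(x)\pmod{p_j}$ for all $j$.
The Chinese remainder theorem gives~(a).

For $j=W,\dots,1$, let $\theta_j$ be the least integer greater than $\sum_{j'>j}\theta_{j'}$ such that
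\[
\theta_j\equiv1\pmod{p_j},\qquad \theta_j\equiv0\pmod{P/p_j},\qquad \theta_j\equiv\omega_j\pmod{2^r}.
\]
The sum of these numbers is at most $2^{W+r}P$. Set $m=1+\sum_j\theta_j$ and
\[
F(i)=F_0(i)+\Bigl(i-\sum_j\theta_j\chi_j(i)\Bigr)^2 .
\]
Every zero of $F$ has the form $i_x=\sum_j\theta_jv_j(x)$.
Conversely, $i_x\equiv v_j(x)\pmod{p_j}$ for all $j$, so $F(i_x)=0$ and $G(i_x)=C(x)$.
The third congruence gives $i_x\equiv C(x)\pmod{2^r}$.
Each $\theta_j$ exceeds the sum of the later ones, so $i_x$ increases with $x$.
Finally, after expanding the squares and using $\chi_j^2=\chi_j$, no term has more than three brackets.
\end{proof}

\section{Optimal Coverage of Identical Modules}
\label{sec:optimal}

This section is devoted to our main result.

\begin{theorem}\label{thm:nexp}
Problem~\ref{prb:opt} is NEXP-complete.
It remains so when the module is a star whose doorway is a leaf and the shape index satisfies $\delta\le2/m$.
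\end{theorem}

We will give the robots prescribed amounts of spare time, so that a group of them can cover one extra module when their spare times add up to a fixed target.
We therefore start from a partition problem.

\begin{lemma}\label{lem:partition}
The following problem is NEXP-hard.
The input is a circuit $C$ with $r$ outputs and an integer $h\ge1$, with the promise that $\sum_xC(x)=hS$, where $S=2^r$.
The question is whether the multiset of positive values $C(x)$ can be partitioned into groups of sum $S$.
\end{lemma}

\begin{proof}
We reduce from the following NEXP-complete problem (see~\cite{vEB} and~\cite[Theorem~3]{Sch}).
Given $\kappa\ge1$ in unary, a set $\mathcal T$ of square tile types with colored sides, and a seed tile, decide whether the $2^\kappa\times2^\kappa$ grid can be tiled so that touching sides match, the border is white, and the seed is in the top left corner.
Duplicating a tile type if needed, assume $|\mathcal T|\ge2$.

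\emph{From tilings to exact covers.}
A \emph{site} is a cell or a pair of adjacent cells.
A \emph{triple} $(e,c,\tau)$ consists of such a pair $e$, a cell $c\in e$, and a tile $\tau$.
The \emph{elements} are the sites and the triples. The \emph{options} are the following sets of elements:
\begin{itemize}
\item $\{c\}\cup\{(e,c,\tau):e\ni c\}$, for each cell $c$ and each tile $\tau$;
\item $\{e\}\cup\{(e,c_j,\tau):j\in\{1,2\},\ \tau\ne\tau_j\}$, for each pair $e=\{c_1,c_2\}$ and each placement of tiles $\tau_1,\tau_2$ on $c_1,c_2$ that respects the matching, border, and seed conditions.
\end{itemize}
Choose one option for each site.
The triples $(e,c,\cdot)$ are each covered once exactly when the options chosen for $e$ and for $c$ put the same tile on $c$.
So a tiling exists if and only if some set of options covers every element exactly once.

The number of options of a pair depends only on its direction and on which borders its cells touch.
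Hence we can compute the total number $h$ of options, and we can test whether some pair has none.
In that case we output a fixed no-instance. Otherwise, every element lies in some option.
All options of a site $u$ contain the same number $a_u$ of triples: the number of neighbors for a cell, and $2(|\mathcal T|-1)$ for a pair.
Thus $\sum_ua_u$ is $2|\mathcal T|$ times the number of pairs, which is the number of triples.

\emph{From exact covers to numbers.}
Using binary names, identify the elements with distinct integers in $[1,U]$, where $U$ has polynomially many bits.
Let $g$ be the largest size of an option, let $\Gamma=4g^2U^g$, and let $S$ be the least power of two above $4g\Gamma^{g+1}$.
For an element $u$ and an integer $z$ with $-g\le z\le1$, define
\[
\mathrm{val}(u,z)=\Gamma^{g+1}+\sum_{j=1}^{g}u^j\Gamma^j+z .
\]
By the choice of $\Gamma$,
\begin{equation}\label{eq:token}
\Gamma^{g+1}<\mathrm{val}(u,z)\le\Bigl(1+\frac1{2g}\Bigr)\Gamma^{g+1}.
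\end{equation}
For each option $O$, create a \emph{key} of value $S-\sum_{u\in O}\mathrm{val}(u,0)$, which lies strictly between $S/2$ and $S$.
For each element $u$, create as many \emph{tokens} as there are options containing $u$.
One of them is \emph{active}. Its value is $\mathrm{val}(u,1)$ if $u$ is a triple and $\mathrm{val}(u,-a_u)$ if $u$ is a site. The others have value $\mathrm{val}(u,0)$.
The parameters $z$ of all tokens sum to zero, so all the values sum to $hS$.
The value of a key or token is computable in polynomial time from its name.
Let $C$ be a circuit that does this and outputs $0$ on strings that name nothing.

Given an exact cover, group each key with one token of each element of its option.
Use the active tokens for the options in the cover and inactive tokens for the others. Every group has sum $S$.

Conversely, take a partition into groups of sum $S$.
There are $h$ groups, and $h$ keys each larger than $S/2$, so each group has exactly one key, say that of $O$.
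Its tokens sum to $\sum_{u\in O}\mathrm{val}(u,0)$, and by~\eqref{eq:token} there are exactly $|O|$ of them.
Subtracting the two sums gives $\sum_{j=0}^gf_j\Gamma^j=0$.
Here $f_0$ is the sum of the parameters $z$ of the tokens, and $f_j$, for $j\ge1$, is the difference between the $j$-th power sums of their elements and of $O$.
Since every $|f_j|<\Gamma$, all $f_j$ vanish.
By Newton's identities, the group has exactly one token of each element of $O$.
Since $f_0=0$, these tokens are all active or all inactive.
The options whose groups contain active tokens form an exact cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nexp}]
For membership, write out the environment, guess the ordered list of vertices assigned to each robot, and evaluate the tours using shortest paths. This takes exponential time.

\emph{The instance.}
Take $C,h,S=2^r$ from Lemma~\ref{lem:partition}, and $m,F,G$ from Lemma~\ref{lem:clock}.
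Define
\[
\beta(i)=G(i)-S\,F(i).
\]
Then $\beta(i_x)=C(x)$, and $\beta(i)<0$ for every other $i$.
So the positive values among $\beta(0),\dots,\beta(m-1)$ are exactly the numbers to be partitioned, and they are all less than $S$.
Let $\Omega$ be a positive integer bounding $|\beta|$ on this range, and let $\Lambda=\Omega+S$.
Apply Theorem~\ref{thm:budget} with
\[
\varphi(i)=\frac{\Omega+\beta(i)+\frac12}{\Lambda},\qquad \eta=\frac1{4\Lambda}.
\]

Call the amount of time $k/\Lambda$ a \emph{grain}.
The module is a star.
The round trip from the doorway to the center takes $\Omega$ grains.
The other $r+1$ leaves are \emph{rooms}, and the round trips from the center to them take $1,1,2,4,\dots,2^{r-1}$ grains. We call these numbers their \emph{sizes}.
The sizes sum to $S$, and every integer in $[0,S]$ is the total size of some set of rooms.
The tour time is $\Lambda$ grains, that is, $k$.

We use the standard instance with $m$ robots and labels $[s_0,s_m+h)$. It has
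\[
n=h+\sum_{i<m}b_i
\]
modules. Since $n-1\ge mk$, we have $\delta=2k/(n-1)\le2/m$.

A robot \emph{enters} a module if it visits its center.
Its \emph{load} is the sum, over the modules it enters, of $\Omega$ plus the sizes of the rooms it visits there.
The environment is a tree, so the load is the least number of grains that these visits require inside modules.
Loads are integers. By Property~\ref{prp:label} and~\eqref{eq:budget}, a robot whose farthest module has a label within $m$ of $s_i$ can therefore meet the deadline if and only if its load is at most
\begin{equation}\label{eq:cap}
L_i=\Lambda b_i+\Omega+\beta(i).
\end{equation}
Note that $\Lambda b_i\le L_i<\Lambda(b_i+1)$.

\emph{A partition gives a solution.}
Number the robots $0,\dots,m-1$, and regard each group of the partition as a set of robots $j_1,\dots,j_c$. We have $c\ge2$, since all values are less than $S$.
Let $\sigma_l=\beta(j_1)+\dots+\beta(j_l)$, so that $\sigma_c=S$.
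Give this group $c-1$ \emph{shared} modules.
In the $l$-th one, robot $j_l$ visits rooms of total size $\sigma_l$, and robot $j_{l+1}$ visits the remaining rooms.
The shared modules cost $\Omega+\beta(j_1)$ to the first robot and $\Omega+S-\sigma_{c-1}=\Omega+\beta(j_c)$ to the last.
To a \emph{middle} robot $j_l$, with $1<l<c$, they cost
\[
2\Omega+(S-\sigma_{l-1})+\sigma_l=\Lambda+\Omega+\beta(j_l).
\]
In addition, give $b_i-1$ whole modules to robot $i$ if it is a middle robot, and $b_i$ whole modules otherwise, including when it belongs to no group.
Then every robot $i$ has load at most $L_i$.
Each group gains $c-1$ shared modules and gives up $c-2$ whole ones, so exactly $n$ modules are covered.

Place the whole modules in consecutive blocks from the far end, in the order of the robots. Place the shared modules last, next to the depot.
Every block is nonempty, and the farthest module of robot $i$ has a label in $[s_i-i,s_i]$.
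By~\eqref{eq:cap}, all robots meet the deadline.

\emph{A solution gives a partition.}
Take any solution that meets the deadline.
Number the robots $0,\dots,m-1$ by nondecreasing label $y_i$ of the farthest module they enter, with robots that enter none last.

We claim that robot $i$ has load at most $L_i$, and argue by induction on $i$.
The claim is clear for a robot that enters no module.
Otherwise, the modules with labels below $y_i$ are entered only by robots $0,\dots,i-1$, and each of them contributes at least $\Lambda$ to their total load. Hence
\[
\Lambda(y_i-s_0)\le\sum_{j<i}L_j\le\Lambda\sum_{j<i}(b_j+1),
\]
that is, $y_i\le s_i+i$.
The budget of robot $i$ is thus at most the budget at label $s_i+i$, and the claim follows from~\eqref{eq:cap}.

Now join each robot to the modules it enters.
Consider a connected component of this bipartite graph, with robot set $I$ and $n_I$ modules.
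It has at least $|I|+n_I-1$ edges, each costing $\Omega$, and all the rooms of its modules are visited. Therefore
\[
\Omega(|I|+n_I-1)+Sn_I\le\sum_{i\in I}L_i=\Lambda\sum_{i\in I}b_i+\Omega|I|+\sum_{i\in I}\beta(i).
\]
Write $\gamma_I=n_I-\sum_{i\in I}b_i$ and $\beta^+_I=\sum_{i\in I}\max\{\beta(i),0\}$. Since $\Lambda=\Omega+S$, we obtain
\[
\beta^+_I\ge S\gamma_I+\Omega(\gamma_I-1).
\]
Use this bound when $\gamma_I\ge1$, and the bound $\beta_I^+\ge0$ when $\gamma_I\le0$.
In both cases $\beta^+_I\ge S\gamma_I$, and equality requires $\gamma_I\in\{0,1\}$.
Summing over the components gives $\sum_I\beta^+_I=hS$ and $\sum_I\gamma_I=h$, so equality holds in every component.
Hence each $\beta^+_I$ is $0$ or $S$, and the components partition the positive values into groups of sum $S$.
\end{proof}

The nondeterministic and deterministic time hierarchy theorems now give the following consequence, with no complexity assumption.

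\begin{corollary}
Problem~\ref{prb:opt} is not in NP. Moreover, there is a constant $c>0$ such that no algorithm solves it in time $\mathcal O(2^{s^c})$ on inputs of $s$ bits.
\end{corollary}

\section{Integer Coverage of Repeated Modules}
\label{sec:integer}

The proof of Theorem~\ref{thm:nexp} depends on robots sharing modules.
Integer solutions forbid sharing, and then a greedy rule decides feasibility.
We show that the outcome of this rule is still hard to predict.

Fix the deadline $T$.
When modules $1,\dots,x$ remain, the \emph{sweep} gives the next robot the longest block ending at $x$ that it can cover in time.
Let $\pi(x)$ be the number of modules that then remain, with $\pi(0)=0$.
Removing the farthest module from a feasible block keeps it feasible, so $\pi$ is nondecreasing.
Given any integer solution that meets the deadline, make its blocks disjoint and order them from the far end.
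By induction, at least $\pi^i(n)$ modules remain after its first $i$ blocks. This proves the following.

\begin{property}\label{prp:sweep}
An integer solution with makespan at most $T$ exists if and only if $\pi^m(n)=0$.
\end{property}

Tour times can be computed in polynomial space, and the sweep stores only a position and a counter. So Problem~\ref{prb:int} is in PSPACE.

In a standard instance with labels $[Y,Z)$, it is convenient to continue the pattern past the depot.
The sweep then starts at $y_0=Y$, and $y_{i+1}$ is the largest $y$ such that the tour times of the modules labeled $y_i,\dots,y-1$ sum to at most $y_i$.
It succeeds if and only if $y_m\ge Z$.

\subsection{Identical One-Room Modules}
\label{sec:oneroom}

A \emph{one-room module} is a single edge from the doorway to a room.

\begin{theorem}\label{thm:pp}
For identical one-room modules, Problems~\ref{prb:opt} and~\ref{prb:int} have the same answer and are PP-hard.
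\end{theorem}

\begin{proof}
Given any solution, assign each room to one robot that visits it, and order the robots by their farthest assigned room, from far to near.
In this order, give them consecutive blocks from the far end, with as many rooms as they were assigned.
No robot travels farther than before, because all rooms beyond its farthest assigned room belonged to earlier robots.
So some optimal solution is an integer solution.

Given a circuit $C$ with one output and an integer $c\ge0$, it is PP-hard to decide whether the number $\#C$ of satisfying inputs is at least $c$~\cite{Gill}.
Take $m,F,G$ from Lemma~\ref{lem:clock}.
The expression $F'=F+1-G$ takes nonnegative integer values and has exactly $\#C$ zeros, all in $[0,m)$.
Let $M\ge1$ bound $F'$ on this range.
Apply Theorem~\ref{thm:budget} with $\varphi=(\frac12-F')/(2M)$ and $\eta=1/(8M)$.
The interval $[\varphi(i)-\eta,\varphi(i)+\eta]$ lies in $(0,1)$ if $F'(i)=0$, and in $(-1,0)$ otherwise. Hence
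\[
\lfloor y/k\rfloor=b_i-1+[F'(i)=0]\qquad\text{whenever }|y-s_i|\le m .
\]
Take the standard instance with tour time $k$, $m$ robots, and labels $[s_0,\,s_m-m+c)$.
Its sweep is $y_0=s_0$, $y_{i+1}=y_i+\lfloor y_i/k\rfloor$. By induction,
\[
y_i=s_i-i+|\{0\le j<i:F'(j)=0\}|,
\]
which is within $m$ of $s_i$. Thus $y_m=s_m-m+\#C$, and the sweep succeeds if and only if $\#C\ge c$.
\end{proof}

By Toda's theorem~\cite{Toda}, this simplest case lies outside the polynomial hierarchy unless the hierarchy collapses.
The proof also applies to compound interest that is rounded down in each period.

\begin{corollary}
Given positive integers $k,y_0,m,Z$ in binary, it is PP-hard to decide whether the $m$-th iterate of $y\mapsto\lfloor(1+1/k)y\rfloor$, started at $y_0$, is at least $Z$.
\end{corollary}

\subsection{Repeated Patterns}
\label{sec:patterns}

When a pattern is repeated, the position of the sweep within the pattern acts as a memory that each robot passes to the next.

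\begin{theorem}\label{thm:pspace}
Problem~\ref{prb:int} is PSPACE-complete.
It remains so when the pattern consists of one-room modules, all but two of which are identical.
\end{theorem}

We first show that a very restricted memory can evaluate quantified Boolean formulas, a PSPACE-complete task~\cite{SM}.

\begin{lemma}\label{lem:token}
Given a quantified Boolean formula $\Psi$, one can compute in polynomial time a power of two $q\ge4$ of polynomial magnitude, a circuit describing integers $a_0,\dots,a_{2^\nu-1}$ modulo $q$, and a positive integer $\ell\le2^\nu$, with the following property.
Start from $\xi=0$ and, for $x=0,\dots,2^\nu-1$, decrease $\xi$ by $1$ if $\xi\equiv a_x\pmod q$.
Then the final value of $\xi$ is at least $-\ell$ if and only if $\Psi$ is true.
\end{lemma}

\begin{proof}
Let $\Psi$ be in prenex form with $v$ variables, and consider a pebble on the integers.
A \emph{move} $a\to a\pm1$ displaces the pebble if it is at the \emph{source} $a$, and does nothing otherwise.
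For each assignment $u$ to the first $v-j$ variables, we define a sequence $\Pi(u)$ of moves with sources in $[-j,j]$.
It takes a pebble from $0$ to $j+1$ if the remaining formula is true, and to $-j-1$ if it is false.

For $j=0$, use the single move $0\to1$ or $0\to-1$, according to the truth value.
For $j\ge1$, if the next variable is universal, use
\[
\Pi(u0);\quad -j\to-j-1;\quad j\to j-1,\ \dots,\ 1\to0;\quad \Pi(u1);\quad j\to j+1;\quad -j\to-j-1 .
\]
If the first branch is false, the pebble reaches $-j$, is moved to $-j-1$, and is never touched again.
Otherwise it returns to $0$, and the second branch determines where it ends.
If the next variable is existential, reverse the signs in the moves between $\Pi(u0)$ and $\Pi(u1)$.
The lengths of these sequences satisfy $\ell_0=1$ and $\ell_j=2\ell_{j-1}+j+3$.
Let $\ell=\ell_v$. Any move of the full sequence can be computed from its index in polynomial time by descending the recursion.

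Call the integers $a_x$ \emph{addresses}. Replace each move by a \emph{round} of $2v+4$ addresses:
\begin{itemize}
\item for $a\to a+1$, list $-v-1,\dots,v+1$ in increasing order with $a$ omitted, and then $v+2$ twice;
\item for $a\to a-1$, list $a$, and then $-v-1,\dots,v+1$ in increasing order.
\end{itemize}
Let $q$ be the least power of two above $2v+4$.
If $\xi$ starts a round in $[-v-1,v+1]$, then during that round it is congruent to an address only when it equals it.
A starting value other than $a$ is decreased exactly once.
The starting value $a$ is not decreased in a round of the first kind, and is decreased twice in a round of the second kind.
So a round performs its move and then subtracts $1$.

To compensate, subtract $j$ from all addresses of round $j$, for $j=0,\dots,\ell-1$.
After the last round, $\xi=v+1-\ell$ if $\Psi$ is true, and $\xi=-v-1-\ell$ otherwise.
Pad the list to length $2^\nu$ with the address $v+2-\ell$, which has no effect.
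\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Only hardness remains.
Take $q,\ell,a_x$ from Lemma~\ref{lem:token}, and apply Lemma~\ref{lem:clock} to a circuit with $\log_2q$ outputs computing $C(x)=(-a_x-1)\bmod q$.
The zeros of $F$ then satisfy $-i_x-1\equiv a_x\pmod q$, and $m\ge2^\nu\ge\ell$.
Let $M\ge1$ bound $F$ on $[0,m)$, and apply Theorem~\ref{thm:budget} with
\[
\varphi(i)=\frac1q\Bigl(\frac43+\frac{F(i)-\frac12}{6M}\Bigr),\qquad \eta=\frac1{24qM}.
\]

Let $\mu(z)=z+\frac13[\,q\mid z\,]$, and give the one-room module with label $z$ the tour time $k(\mu(z+1)-\mu(z))$.
These times have period $q$. Within a period, one is $4k/3$, one is $2k/3$, and the others are $k$.
Take the standard instance with $m$ robots and labels $[qs_0,\ qs_m+m-\ell)$. Its sweep is
\[
y_0=qs_0,\qquad y_{i+1}=\max\{z\in\mathbb Z:\mu(z)\le\mu(y_i)+y_i/k\}.
\]

Write $y_i=qs_i+\zeta_i$, and assume inductively that $0\le\zeta_i\le i$.
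Applying~\eqref{eq:budget} to $y=y_i/q$ gives
\[
y_i/k=qb_i+\tfrac43+\sigma_i,
\]
where $|\sigma_i|\le\frac16$, and $\sigma_i$ is negative if $F(i)=0$ and positive otherwise.
Since $\mu(z+q)=\mu(z)+q$, it follows that $\zeta_{i+1}$ is the largest integer $\zeta$ with $\mu(\zeta)\le\mu(\zeta_i)+\frac43+\sigma_i$.

If $q\mid\zeta_i$, the right-hand side lies in $(\zeta_i+\frac43,\zeta_i+2)$, so $\zeta_{i+1}=\zeta_i+1$.
Otherwise it equals $\zeta_i+1+\frac13+\sigma_i$.
Then again $\zeta_{i+1}=\zeta_i+1$, unless $q\mid\zeta_i+1$ and $\sigma_i<0$, in which case $\zeta_{i+1}=\zeta_i$.
This completes the induction. It also shows that $\xi_i=\zeta_i-i$ satisfies $\xi_0=0$ and
\[
\xi_{i+1}=\xi_i-\bigl[\,F(i)=0\text{ and }\xi_i\equiv-i-1\ (\mathrm{mod}\ q)\,\bigr].
\]
The zeros $i_x$ occur in the order of $x$, so this is the process of Lemma~\ref{lem:token}.
Finally, $y_m=qs_m+m+\xi_m$. The sweep thus succeeds if and only if $\xi_m\ge-\ell$, that is, if and only if $\Psi$ is true.
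\end{proof}

\subsection{The Josephus Problem}
\label{sec:josephus}

In the Josephus problem, $n$ people numbered $0,\dots,n-1$ stand in a circle, and every $k$-th one is removed until one is left.
The survivor $J(n,k)$ satisfies the classical recurrence
\[
J(1,k)=0,\qquad J(n,k)=\bigl(J(n-1,k)+k\bigr)\bmod n .
\]
Our method can program a long stretch of this recurrence, but not the value with which the recurrence enters that stretch.
We add a slow drift that runs through all possible offsets, and we use a first query to locate the right one.

\begin{theorem}\label{thm:josephus}
Computing $J(n,k)$ from $n$ and $k$ in binary is \#P-hard under polynomial-time Turing reductions. Three queries with the same $k$ suffice.
\end{theorem}

\begin{proof}
We compute $\#C$ for a circuit $C$ with one output.
By Lemma~\ref{lem:clock}(a), $F_1=F_0+1-G$ takes nonnegative integer values, has period $P$, and has exactly $\#C$ zeros among any $P$ consecutive integers.
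Let the integer $M\ge1$ bound $F_1$, and set
\[
\eta=\frac1{8MP},\qquad K=\frac{8P}{\eta},\qquad N=K+P .
\]
By Lemma~\ref{lem:poly}, compute $Q$ with
\begin{equation}\label{eq:drift}
\bigl\|Q(i)-i/K-\eta F_1(i)\bigr\|\le\eta/16\qquad(0\le i\le N).
\end{equation}
By adding an odd power of $X$ of degree above that of $Q$, we may assume that $V(X)=Q(X)-Q(X-1)$ has even degree and a positive leading coefficient.
Let the integer $A$ bound $|Q(i)-Q(0)|$ for $0\le i\le N$.
Choose a common multiple $L$ of the denominators of the coefficients of $Q$ that exceeds both $32N(A+3)/\eta$ and the absolute values of the roots of $V$.
By Cauchy's root bound, polynomially many bits suffice.

Set $k=L\,V(-L)>0$.
The polynomial $LV$ has integer coefficients and $-L\equiv i\pmod{L+i}$, so $k$ is an integer and
\begin{equation}\label{eq:kmod}
k\equiv L\bigl(Q(i)-Q(i-1)\bigr)\pmod{L+i}.
\end{equation}

Let $r_i=J(L+i,k)$ and $u_i=r_0/L+Q(i)-Q(0)$, so that $Lu_i$ is an integer. Define
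\[
w_0=0,\qquad c_i=\Bigl\lfloor\frac{Lu_i+w_i}{L+i}\Bigr\rfloor,\qquad w_{i+1}=w_i+c_i .
\]
We claim that
\begin{equation}\label{eq:jos}
r_i=(Lu_i+w_i)\bmod(L+i).
\end{equation}
This holds for $i=0$. If it holds for $i$, then by~\eqref{eq:kmod}, working modulo $L+i+1$,
\[
r_{i+1}\equiv r_i+k\equiv Lu_{i+1}+w_i-(L+i)c_i\equiv Lu_{i+1}+w_{i+1}.
\]

For $i\le N$ we have $|u_i|\le A+1$. If $|w_i|\le i(A+3)$, then
\begin{equation}\label{eq:close}
\Bigl|\frac{Lu_i+w_i}{L+i}-u_i\Bigr|=\frac{|w_i-iu_i|}{L+i}\le\frac{2N(A+3)}{L}\le\frac\eta{16},
\end{equation}
and so $|c_i|\le A+3$.
By induction, $|w_i|\le i(A+3)<L/2$ and~\eqref{eq:close} hold for all $i\le N$.
In particular, \eqref{eq:jos} lets us compute $w_i$ from $r_0$ and $r_i$.

The first query gives $r_0$.
Compute an integer $a\in[0,K)$ such that $r_0/L-Q(0)+a/K+\eta/2$ has fractional part less than $1/K$.
For $a\le i<a+P$, the bound~\eqref{eq:drift} and the equality $P/K=\eta/8$ give an integer $I_i$ with
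\[
\bigl|u_i-I_i-\eta\bigl(F_1(i)-\tfrac12\bigr)\bigr|\le3\eta/16 .
\]
Together with~\eqref{eq:close}, this yields $c_i=I_i-[F_1(i)=0]$. Summing over the window,
\[
\#C=\sum_{i=a}^{a+P-1}I_i-(w_{a+P}-w_a).
\]
Since $|u_i-I_i|\le\eta M=1/(8P)$, the sum of the $I_i$ is the integer nearest to the sum of the $u_i$.
The latter is the sum of a known polynomial over an interval, so it is computable in polynomial time.
Two more queries give $r_a$ and $r_{a+P}$, hence $w_a$ and $w_{a+P}$, and hence $\#C$.
\end{proof}

\section{Approximation}
\label{sec:approx}

Our reductions depend on low-order digits of the makespan.
For identical modules, allowing a small relative error in the best integer solution removes the pseudo-polynomial dependence on $n$.

\begin{theorem}\label{thm:approx}
Suppose that the modules are identical and that a tour of one module, of duration $\tau>0$, is given.
For any rational $0<\varepsilon\le1$, one can find an integer solution whose makespan is at most $1+\varepsilon$ times that of the best integer solution using this tour.
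The running time is polynomial in the compressed input size and $1/\varepsilon$, and the solution is output as $\mathcal O(1/\varepsilon)$ runs of blocks of equal size.
\end{theorem}

\begin{proof}
Scale time so that $2d$ and $\tau$ are integers, and fix a deadline $T\ge2d(n-1)+\tau$.
When $x$ modules remain, the sweep takes $\min\{x,b(x)\}$ of them, where $b(x)=\lfloor(T-2d(x-1))/\tau\rfloor\ge1$.
Group the modules into at most $1+1/\varepsilon$ zones according to the value of $\lfloor2d(x-1)/(\varepsilon T)\rfloor$, and let $x^-$ be the first module in the zone of $x$.

Run the sweep with $b(x^-)$ in place of $b(x)$.
Each tour then lasts at most $T+2d(x-x^-)\le(1+\varepsilon)T$.
Since $b(x^-)\ge b(x)$ and $\pi$ is nondecreasing, the modified sweep uses no more robots than the exact one.
The robots starting in a zone have blocks of equal size, except possibly the very last robot, so each zone is processed with one division.

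By Property~\ref{prp:sweep}, the modified sweep uses at most $m$ robots whenever $T$ is at least the best integer makespan $T^*$.
A binary search over the integers between $2d(n-1)+\tau$ and $2d(n-1)+n\tau$ therefore finds some $T\le T^*$ at which it uses at most $m$ robots.
\end{proof}

By~\cite[Theorem~4.1]{SRA}, the best integer solution with optimal module tours has makespan at most $1+\delta/2$ times the optimum.
Using an $\alpha$-approximate module tour costs at most another factor $\alpha$.

\begin{corollary}
If the metric TSP has a polynomial-time $\alpha$-approximation, then the optimal makespan for $n\ge2$ identical modules can be approximated within $(1+\varepsilon)\,\alpha\,(1+\delta/2)$ in time polynomial in the compressed input size and $1/\varepsilon$.
\end{corollary}

\section{Conclusions and future work}

We have determined the complexity of the compressed variant of multirobot coverage posed in~\cite{SRA}.
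Exact optimization over identical modules is NEXP-complete.
The restriction to integer solutions is PP-hard for identical modules and PSPACE-complete for repeated patterns.
The algorithm of~\cite{SRA} therefore cannot be made polynomial in the compressed size unless $\mathrm{P}=\mathrm{PP}$, although for identical modules its approximation guarantee can be kept up to a factor $1+\varepsilon$.

Several questions remain.
For identical one-room modules, and for the Josephus problem, there is a gap between our counting lower bounds and the polynomial-space upper bound.
Theorem~\ref{thm:nexp} uses stars with a growing number of leaves, and we do not know whether modules with a bounded number of vertices suffice.
Finally, in our hard instances a link takes exponentially less time than a module tour, so the results say nothing about travel times written in unary.
The complexity of optimal coverage in that setting, with $n$ and $m$ still in binary, is a natural next question.

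\begin{thebibliography}{99}
\small

\bibitem{ABCDR} E.~Allender, D.~A.~M. Barrington, T.~Chakraborty, S.~Datta, and S.~Roy. Planar and grid graph reachability problems. \emph{Theory Comput. Syst.}, 45, 2009.

\bibitem{Baier} C.~Baier, F.~Funke, S.~Jantsch, T.~Karimov, E.~Lefaucheux, J.~Ouaknine, A.~Pouly, D.~Purser, and M.~A. Whiteland. Reachability in dynamical systems with rounding. In \emph{Proc. FSTTCS}, 2020. arXiv:2009.13353.

\bibitem{BP} A.~Becker and A.~Paul. A framework for vehicle routing approximation schemes in trees. In \emph{Proc. WADS}, 2019. arXiv:1807.04308.

\bibitem{BT} R.~Beigel and J.~Tarui. On ACC. \emph{Comput. Complexity}, 4, 1994.

\bibitem{BCGK} N.~Brauner, Y.~Crama, A.~Grigoriev, and J.~van de Klundert. A framework for the complexity of high-multiplicity scheduling problems. \emph{J. Comb. Optim.}, 9, 2005.

\bibitem{CP} S.~S. Cosmadakis and C.~H. Papadimitriou. The traveling salesman problem with many visits to few cities. \emph{SIAM J. Comput.}, 13, 1984.

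\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34, 2006.

\bibitem{FHK} G.~N. Frederickson, M.~S. Hecht, and C.~E. Kim. Approximation algorithms for some routing problems. \emph{SIAM J. Comput.}, 7, 1978.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Gill} J.~Gill. Computational complexity of probabilistic Turing machines. \emph{SIAM J. Comput.}, 6, 1977.

\bibitem{GR} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin packing with a constant number of item types. \emph{J. ACM}, 67, 2020.

\bibitem{GI} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. \emph{Theory Comput.}, 9, 2013.

\bibitem{GKP} R.~L. Graham, D.~E. Knuth, and O.~Patashnik. \emph{Concrete Mathematics}. Addison-Wesley, 2nd edition, 1994.

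\bibitem{HH} L.~Halbeisen and N.~Hungerb\"uhler. The Josephus problem. \emph{J. Th\'eor. Nombres Bordeaux}, 9(2):303--318, 1997.

\bibitem{MA} K.~L. Manders and L.~Adleman. NP-complete decision problems for binary quadratics. \emph{J. Comput. Syst. Sci.}, 16, 1978.

\bibitem{OW} A.~M. Odlyzko and H.~S. Wilf. Functional iteration and the Josephus problem. \emph{Glasgow Math. J.}, 33, 1991.

\bibitem{Orlin} J.~B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In \emph{Proc. STOC}, 1981.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Inform. Control}, 71, 1986.

\bibitem{SRA} M.~Salaris, A.~Riva, and F.~Amigoni. Multirobot coverage of linear modular environments. arXiv:2001.02906, 2020.

\bibitem{Sch} F.~Schwarzentruber. The complexity of tiling problems. arXiv:1907.00102, 2019.

\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc. STOC}, 1973.

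\bibitem{Toda} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J. Comput.}, 20, 1991.

\bibitem{vEB} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}, pages 331--363. Marcel Dekker, 1997.

\end{thebibliography}

\end{document}
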